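\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib,geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\far}{\mathsf{FAR}}
\newcommand{\pdc}{\mathsf{PDC}}
\newcommand{\wadd}{\mathsf{WADD}}
\newcommand{\mg}{\mathcal{G}}
\newcommand{\hist}{\mathscr{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\kl}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\rgs}{\Psi_{\mathrm{RGS}}}

\title{Robust Quickest Change Detection with Sampling Control\\ and Delayed Reports}
\author{Claude}
\date{Autonomous unpublished manuscript}

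\begin{document}
\maketitle

\begin{abstract}
Quickest change detection with costly observations is considered when results are reported with a lag. The post-change law belongs to a family with a least favorable member. Up to $K$ observations can be ordered in each time slot, their average number before the change is limited to $\beta$, and a result can influence the sampling only $\ell$ slots later. With immediate reports, any fixed fraction of the observations can be skipped at no first-order cost. It is shown that this fails under a lag, and the minimax delay is determined by a single non-asymptotic formula. Its error is at most $2+C\log(2+\beta D\ell)/(\beta D)$, where $D$ is the least favorable Kullback--Leibler number and $C$ does not depend on the false alarm rate, the budget, the capacity or the lag. By this formula, a fixed duty cycle $\beta$ can multiply the delay by $2/(1+\beta)$. As the budget shrinks, the lag is paid again for each iterated logarithm of $K/\beta$ that exceeds the information gathered during one lag. A CUSUM algorithm whose sampling rate grows exponentially with its statistic attains the formula in all these regimes. The first-order delay of policies restricted to $m$ batch sizes is also found.
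\end{abstract}

\section{Introduction}

In Quickest Change Detection (QCD), the law of a data stream switches from $f$ to $g$ at an unknown time, and an alarm should follow as soon as possible. At false alarm rate $\alpha$, the smallest worst-case delay is asymptotic to $|\log\alpha|/\kl(g\|f)$ \citep{lorden71}, and the Cumulative Sum (CUSUM) algorithm is exactly optimal \citep{mous86}. If $g$ is only known to lie in a family with a least favorable law $\bar g$, the CUSUM algorithm designed for $\bar g$ is minimax \citep{uvm11}. We write $D=\kl(\bar g\|f)$.

When observations are costly, the detector must also decide when to take them. \citet{bv13} showed that it can skip any fixed fraction of the pre-change observations and keep the first-order delay. \citet{hbb24} proved the robust version: their RDE-CUSUM algorithm has worst-case delay $(1+o(1))|\log\alpha|/D$ for every fixed duty cycle $\beta$. \citet{lb25,lb26} treat several experiments with different costs. For vanishing $\beta$, \citet{cao26} proves in a label-acquisition model that a waiting time $1/\beta$ adds to this delay.

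These results rely on immediate feedback: the detector sees each result before deciding whether to take the next observation. Outbreak detection, the application in \citet{hbb24}, does not work this way. A laboratory processes many specimens a day, and results return days later, after further specimens have already been collected. Delayed responses have been studied in sequential testing \citep{anderson64,hj13}. Dynamic sampling for change detection has been studied in the opposite case, where an entire sequential test takes negligible time \citep{ar89,apry93}. Control charts with variable sample sizes \citep{annadi95,arnold01} have been designed mainly by numerical evaluation. We know of no characterization of the minimax delay under both a sampling budget and a reporting lag.

This paper gives one. Let $K$ be the capacity per slot and $\ell$ the lag. Put $A=\log(\beta D/\alpha)$ and $y=\min\{K/\beta,A\}$, and let $\log_r$ be the $r$-fold iterate of $\log^+$. We prove that the robust minimax delay is
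\[
\ell+\frac{A}{KD}+\Big(1-\frac\beta K\Big)T(A)+\sum_{r\ge1}T(\log_r y)+O\Big(1+\frac{\log(2+\beta D\ell)}{\beta D}\Big).
\]
Here $T(w)\approx\min\{\ell,w/(\beta D)\}$ is a truncated mean first passage time. The remainder is uniform in all the parameters. It is $o(\ell)$ whenever $\ell$ and the information $\beta D\ell$ gathered during one lag both grow.

Confirming an alarm in stages of increasing effort is an old idea. \citet{ct18} use it to detect transient changes under a sampling constraint. The fact that rare stages can afford exponentially larger effort also produces towers of exponentials in feedback communication \citep{gn10} and iterated logarithms in learning with few rounds of adaptivity \citep{aaak17}. Here there are no prescribed rounds: the change time is unknown and orders overlap in time. We determine what each stage costs, and show that these costs add to the capacity term for every policy.

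Our contributions are as follows.
\begin{enumerate}
\item We give a recursive algorithm that meets the false alarm and sampling constraints under any lag and capacity (Section~\ref{sec:alg} and Theorem~\ref{thm:far}).
\item We prove matching non-asymptotic lower and upper bounds on the robust delay (Theorems~\ref{thm:lower}, \ref{thm:delay} and~\ref{thm:main}).
\item We deduce the price of skipping observations under on-off control. It is of first order when the lag is comparable to the detection delay, and it can be an arbitrarily large multiple of the lag (Corollaries~\ref{cor:fixed} and~\ref{cor:price}).
\item We show that with immediate reports and $m$ freely chosen batch sizes, the minimax delay is asymptotic to $2\sqrt{\log_m(1/\alpha)/(\beta D)}$ (Theorem~\ref{thm:sizes}).
\end{enumerate}

\section{Problem Formulation}

In slot $n=1,2,\dots$ the decision maker draws a batch of $M_n$ observations. Here $M_n$ is a nonnegative integer not exceeding the capacity $K\in\{1,2,\dots,\infty\}$. Put $N_n=M_1+\dots+M_n$. The observations drawn before slot $\nu$ are successive terms of an i.i.d.\ sequence with known law $F$ and density $f$. Those drawn from slot $\nu$ on are successive terms of an independent i.i.d.\ sequence with unknown law $G\in\mg$. We write $\E_\nu^G$ for the expectation, and $\E_\infty$ when there is no change.

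Let $\hist_n$ be generated by the observations drawn in slots $1,\dots,n$; it is trivial for $n\le0$. For an integer $\ell\ge1$, the batch of slot $n$ is reported at the end of slot $n+\ell-1$. At the end of slot $n$ the decision maker therefore knows
\[
\mathscr I_n=\hist_{n-\ell+1}.
\]
A policy $\Psi$ consists of controls $M_{n+1}=\phi_{n+1}(\mathscr I_n)$ and a stopping time $\tau\ge1$ of $\{\mathscr I_n\}$. The case $K=\ell=1$ is the observation model of \citet{hbb24}. As there, policies are not randomized.

The delay is Lorden's worst case over the change time and all pre-change data:
\[
\wadd^G(\Psi)=\sup_{\nu\ge1}\operatorname*{ess\,sup}\E_\nu^G\big[(\tau-\nu+1)^+\mid\hist_{\nu-1}\big].
\]
The false alarm rate and the pre-change duty cycle are
\[
\far(\Psi)=\frac1{\E_\infty\tau},\qquad
\pdc(\Psi)=\limsup_{t\to\infty}\frac{\E_\infty N_{\tau\wedge t}}{\E_\infty[\tau\wedge t]}.
\]
If $\E_\infty\tau<\infty$, then $\pdc$ is the long-run number of observations per slot when the policy is restarted after each false alarm. \citet{bv13} and \citet{hbb24} instead take the limiting sampling fraction conditional on no alarm. That quantity depends only on behavior at arbitrarily late times, so it permits full sampling for far longer than $1/\alpha$ slots. We use the ratio because it counts every pre-change observation.

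For $0<\beta\le K$ with $\beta$ finite, the robust minimax delay is
\begin{equation}\label{eq:problem}
V(\alpha,\beta)=\inf\Big\{\sup_{G\in\mg}\wadd^G(\Psi):\ \far(\Psi)\le\alpha,\ \pdc(\Psi)\le\beta\Big\}.
\end{equation}

\section{Algorithm for Robust QCD with Delayed Reports}\label{sec:alg}

We use the least favorable law of \citet{uvm11} and \citet{hbb24}.

\begin{definition}[Least Favorable Law (LFL)]
A law $\bar G\in\mg$ with density $\bar g$ is least favorable if, for every $G\in\mg$, the variable $Z=\log(\bar g(X)/f(X))$ is stochastically at least as large under $G$ as under $\bar G$.
\end{definition}

\begin{assumption}\label{ass}
The following conditions hold throughout.
\begin{enumerate}
\item There is an LFL $\bar G\ne F$ equivalent to $F$, and $G\ll F$ for all $G\in\mg$.
\item The number $D=\kl(\bar g\|f)$ is finite, and for some $\kappa\ge1$,
\[
\E^{\bar G}Z^2\le\kappa D,\qquad \kl(f\|\bar g)\le\kappa D,\qquad \E^Fe^{Z/2}\le e^{-D/\kappa}.
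\]
\end{enumerate}
\end{assumption}

Such a $\kappa$ exists whenever $\E^{\bar G}Z^2$ and $\kl(f\|\bar g)$ are finite. Note that $D\le\kappa$. The letter $C$ denotes constants that depend only on $\kappa$. We set
\begin{equation}\label{eq:notation}
b=\beta D,\quad \lambda=b\ell,\quad L=\log(2+\lambda),\quad \varepsilon=\frac1{2+\lambda},\quad A=\log\frac b\alpha,\quad y=\min\Big\{\frac K\beta,A\Big\}.
\end{equation}
Thus $b$ is the information that the budget buys per slot, and $\lambda$ is the information it buys per lag. We assume that false alarms are rare on the time scale of the lag:
\begin{equation}\label{eq:range}
\alpha\le b/(2+\lambda)^3,\qquad\text{that is,}\qquad A\ge3L.
\end{equation}
Some such condition is needed, since stopping at time $\lceil1/\alpha\rceil$ uses no data and is unaffected by the lag. Under \eqref{eq:range} we have $y\ge1$.

The Robust Graded-Sampling CUSUM (RGS-CUSUM) algorithm is defined as follows.

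\begin{algorithm}[RGS-CUSUM: $\rgs$]
Let $\theta=1-\varepsilon$, $\eta=\varepsilon^2/(20\kappa^2)$, and
\[
u(w)=\min\big\{K,\ \theta\beta+\eta\beta(e^{\theta w}-1)\big\},\qquad w\ge0.
\]
\begin{enumerate}
\item Sampling control: with $Q_0=0$, put
\[
Q_n=Q_{n-1}+u(W_{n-\ell}),\qquad M_n=\lfloor Q_n\rfloor-\lfloor Q_{n-1}\rfloor.
\]
\item Statistic calculation: let $W_n=0$ for $n\le0$. When the batch $X_{n,1},\dots,X_{n,M_n}$ is reported, compute
\[
W_n=\Big(W_{n-1}+\sum_{i=1}^{M_n}\log\frac{\bar g(X_{n,i})}{f(X_{n,i})}\Big)^+.
\]
\item Stopping rule: with $A'=A+\log(4\kappa)$, stop at
\[
\tau=\ell-1+\inf\{n\ge1:W_n\ge A'\}.
\]
\end{enumerate}
\end{algorithm}

The algorithm spends the fraction $\theta$ of its budget on evenly spaced observations. The rest pays for raising the rate when the reported statistic is large. Before the change, evidence $w$ has probability about $e^{-w}$, so a rate of nearly $\beta e^w$ is affordable at that level.

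By contrast, RDE-CUSUM alternates between full sampling and sleep. Under a lag, a run of full sampling cannot react to its own results for $\ell$ slots. With $K=1$, runs of this length force sleeps of about $(1-\beta)\ell/\beta$ slots. Corollary~\ref{cor:price} shows that, for fixed $\beta$ and large $\ell$, the unavoidable loss is only about $(1-\beta)\ell$.

\section{Optimality of the RGS-CUSUM Algorithm}

Let $s_0=0,s_1,s_2,\dots$ be a random walk whose steps have the law of $Z$ under $\bar G$. For $w\ge0$ define
\[
\pi(w)=\min\{j\ge0:s_j\ge w\},\qquad T(w)=\E\min\{\ell,\pi(w)/\beta\}.
\]
Then $T(0)=0$, and Lemma~\ref{lem:walk} gives $|T(w)-\min\{\ell,w/b\}|\le C\sqrt{1+\lambda}/b$. With $1/\infty=0$, put
\begin{equation}\label{eq:Phi}
\Phi=\ell+\frac A{KD}+\Big(1-\frac\beta K\Big)T(A)+\sum_{r\ge1}T(\log_r y).
\end{equation}

The first term is the wait for the last report, and the second is the time needed to collect the evidence at full capacity. The third accounts for capacity left unused before any post-change report can be acted on. The sum, which has finitely many nonzero terms, is the cost of raising the rate. Informally, multiplying the rate by $y$ requires evidence $\log y$. This evidence can be collected at the base rate, or at $\log y$ times that rate at the price of one more lag. The second option requires evidence $\log\log y$, and so on.

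We begin with the converse.

\begin{theorem}[Universal Lower Bound]\label{thm:lower}
Every policy with $\far(\Psi)\le\alpha$ and $\pdc(\Psi)\le\beta$ satisfies
\[
\wadd^{\bar G}(\Psi)\ge\Phi-2-CL/b.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The next two theorems show that the algorithm is feasible and attains this bound.

\begin{theorem}\label{thm:far}
We have $\far(\rgs)\le\alpha$. Moreover, $\E_\infty N_{\tau\wedge t}\le\beta\,\E_\infty[\tau\wedge t]$ for every $t$, so that $\pdc(\rgs)\le\beta$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:far}.\end{proof}

\begin{theorem}\label{thm:delay}
We have $\sup_{G\in\mg}\wadd^G(\rgs)\le\Phi+CL/b$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:delay}.\end{proof}

\begin{theorem}[Robust minimax delay]\label{thm:main}
Under Assumption~\ref{ass} there is a constant $C$, depending only on $\kappa$, such that for all $K$, $\ell$, $\beta$ and all $\alpha$ satisfying \eqref{eq:range},
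\[
\big|V(\alpha,\beta)-\Phi\big|\le2+C\,\frac{\log(2+\beta D\ell)}{\beta D}.
\]
The same bound holds with the worst-case delay of \textup{RGS-CUSUM} in place of $V(\alpha,\beta)$.
\end{theorem}
\begin{proof}
Since $\bar G\in\mg$, Theorem~\ref{thm:lower} bounds $V$ from below. By Theorem~\ref{thm:far}, $V$ is at most the worst-case delay of $\rgs$, which is bounded in Theorem~\ref{thm:delay}.
\end{proof}

For $K=\ell=1$ and fixed $\beta$, this recovers the first-order delay found by \citet{hbb24}. The next result shows what replaces it when the lag is not negligible.

\begin{corollary}[Fixed duty cycle]\label{cor:fixed}
Fix $f$, $\bar g$, $K=1$ and $\beta\le1$. Uniformly in $\alpha$ and $\ell$ satisfying \eqref{eq:range},
\[
V(\alpha,\beta)=\ell+\min\Big\{\frac{|\log\alpha|}{\beta D},\ \frac{|\log\alpha|}D+(1-\beta)\ell\Big\}+O(\sqrt\ell).
\]
In particular, if $\alpha\to0$ and $\ell\sim x|\log\alpha|/D$ with $0<x<\infty$, then
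\[
\frac{V(\alpha,\beta)}{V(\alpha,1)}\to\frac{x+\min\{1/\beta,\ 1+(1-\beta)x\}}{1+x}.
\]
For $\beta<1$ this limit exceeds one. Its maximum is $2/(1+\beta)$, attained at $x=1/\beta$.
\end{corollary}
\begin{proof}
Here $A=|\log\alpha|+O(1)$. By Lemma~\ref{lem:walk}(c) and (d), $T(A)=\min\{\ell,A/b\}+O(\sqrt\ell)$ and the sum in \eqref{eq:Phi} is $O(1)$.
\end{proof}

For $x\ge1/\beta$, the optimal delay is asymptotic to $\ell+|\log\alpha|/(\beta D)$. This is the delay of the robust CUSUM algorithm with evenly spaced observations, so adaptive sampling then brings no first-order gain.

\begin{corollary}[Price of skipping]\label{cor:price}
Let $K=1$. For all $\beta$ and $\ell$, and all $\alpha$ small enough depending on them and on the laws, the difference $\Delta=V(\alpha,\beta)-V(\alpha,1)$ satisfies
\[
\Big|\Delta-(1-\beta)\ell-\sum_{r\ge1}T\big(\log_r(1/\beta)\big)\Big|\le CL/b.
\]
Now let $\beta\to0$, with such $\alpha$, and let $0<x<\infty$.
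\begin{enumerate}
\item If $\beta D\ell\sim x\log_r(1/\beta)$ for a fixed $r\ge1$, then $\Delta/\ell\to r+\min\{1,1/x\}$.
\item If $\beta D\ell\to x$, then $\Delta/\ell=\log^*(1/\beta)+O(1)$, where $\log^*z=\#\{r\ge1:\log_rz>0\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For small $\alpha$ we have $y=1/\beta$ and, by Lemma~\ref{lem:walk}(b), $\ell-1/b\le T(A)\le\ell$. Apply Theorem~\ref{thm:main} with budgets $\beta$ and $1$. The second terms of \eqref{eq:Phi} differ by $\log(1/\beta)/D\le1/b$. Both remainders are at most $CL/b$, because $b\le\kappa$ and $z^{-1}\log(2+z\ell)$ decreases in $z$. Part 1 follows from Lemma~\ref{lem:walk}(c) and (d). In part 2, Lemma~\ref{lem:walk}(b) shows that the differences $\ell-T(\log_r(1/\beta))$, summed over the positive iterates, total $O(\ell)$.
\end{proof}

RGS-CUSUM uses many batch sizes when $K$ is large, whereas on-off control uses one. The last theorem shows that no fixed number of sizes is enough. Take $\ell=1$ and $K=\infty$, where $\Phi\le2+\log^*A$. Let $V_m(\alpha,\beta)$ be the infimum in \eqref{eq:problem} over policies whose nonzero batch sizes take at most $m$ values. These values may depend on $\alpha$.

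\begin{theorem}[Finitely many batch sizes]\label{thm:sizes}
For fixed $f$, $\bar g$, $\beta$ and $m\ge1$,
\[
V_m(\alpha,\beta)\sim2\sqrt{\frac{\log_m(1/\alpha)}{\beta D}}\qquad\text{as }\alpha\to0.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:sizes}.\end{proof}

\section{Examples of Least Favorable Law}

In the two families below, $Z$ increases with $X$, so the smallest allowed mean is least favorable. One value of $\kappa$ covers arbitrarily weak signals. Theorem~\ref{thm:main} is therefore uniform in the signal strength as well.

\begin{example}[Gaussian]
Let $f=\mathcal N(0,1)$ and $\mg=\{\mathcal N(\mu,1):\mu\ge\bar\mu\}$. Then $D=\kl(f\|\bar g)=\bar\mu^2/2$, $\E^{\bar G}Z^2=D^2+2D$ and $\E^Fe^{Z/2}=e^{-D/4}$. We can take $\kappa=4$ for all $0<\bar\mu\le2$.
\end{example}

\begin{example}[Poisson]
Let $f=\mathrm{Pois}(p)$ and $\mg=\{\mathrm{Pois}(p'):p'\ge2p\}$. Then $D=p(2\log2-1)$ and
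\[
\kl(f\|\bar g)=p(1-\log2),\quad \E^{\bar G}Z^2=D^2+2p\log^22,\quad \E^Fe^{Z/2}=e^{-p(\sqrt2-1)^2/2}.
\]
We can take $\kappa=5$ for all $0<p\le6$. This includes both Poisson designs used by \citet{hbb24}.
\end{example}

\section{Conclusion}

We determined the robust minimax delay under a sampling budget, a capacity and a reporting lag, up to two slots and a logarithmic multiple of the time $1/(\beta D)$ in which the budget buys one unit of information. Skipping has a first-order cost when the lag is comparable to the detection delay, and small budgets make the detector pay the lag several times. One recursive algorithm is optimal to this accuracy in all these regimes. Its constants were chosen for the proofs and have not been tuned numerically. The results do not identify the coefficient of the remainder, and they do not cover random lags or randomized policies.

\appendix

\section{Estimates for the Random Walk}

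All the appendices use $\varepsilon\le1/2$, $\varepsilon\ell\le1/b$ and $L\ge\log2$ without comment. Put $\log_0x=x$ and
\[
J(w)=\min\{j\ge0:s_i\ge w\text{ for all }i\ge j\}.
\]
Since $\E^{\bar G}e^{-Z/2}=\E^Fe^{Z/2}$, the process $e^{-s_j/2}$ is a supermartingale. Its maximal inequality gives
\begin{equation}\label{eq:ville}
\Prob(s_j<0\text{ for some }j\ge n)\le e^{-nD/\kappa}.
\end{equation}

\begin{lemma}\label{lem:walk}
For $w,h\ge0$:
\begin{enumerate}
\item[(a)] $0\le T(w+h)-T(w)\le(h+\kappa)/b$;
\item[(b)] $\ell-T(w)\le\kappa\lambda^2/(b(w-\lambda)^2)$ if $w>\lambda$;
\item[(c)] $|T(w)-\min\{\ell,w/b\}|\le(\kappa+2\sqrt{\kappa\lambda})/b$;
\item[(d)] $\sum_{r\ge0}T(\log_rw)\le C(1+w)/b$;
\item[(e)] $\E J(w)\le(w+3\kappa)/D$ and $\E\min\{\ell,J(w)/(\theta\beta)\}\le T(w)+C/b$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \citet{lorden70}, the mean excess of the walk over any nonnegative level is at most $\E(s_1^+)^2/\E s_1\le\kappa$. Wald's identity gives $\E\pi(h)\le(h+\kappa)/D$. Part (a) follows by the strong Markov property at $\pi(w)$.

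Let $\xi=\max_{0\le j\le\beta\ell}(s_j-jD)$. If $\pi(w)\le\beta\ell$, then $\xi\ge w-D\pi(w)\ge w-\lambda$. Kolmogorov's inequality gives $\Prob(\xi\ge w-\lambda)\le\kappa\lambda/(w-\lambda)^2$, which proves (b). We also get $\min\{\ell,\pi(w)/\beta\}\ge\min\{\ell,w/b\}-\xi/b$, and $\E\xi\le2\sqrt{\kappa\lambda}$ by Doob's inequality. With (a), this proves (c).

At most $w+1$ of the iterates $\log_rw$ are positive, since $\log x\le x-1$. Their sum is at most $2w$, since $\log^+x\le x/2$. So (d) follows from (a).

Applying \eqref{eq:ville} after $\pi(w)$ gives $\E[J(w)-\pi(w)]\le1+\kappa/D\le2\kappa/D$. This proves (e), because replacing $\beta$ by $\theta\beta$ raises the minimum by at most $2\varepsilon\ell$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The constraints hold only on average, while the terms of $\Phi$ must all be incurred after the same history. We first find a history from which both constraints hold up to every stopping time. This extends the device of placing the change just after an observation, used by \citet{cao26}. The false alarm part of \eqref{eq:restart} is a conditional form of the optional-horizon validity used by \citet{ramdas26}.

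\begin{lemma}\label{lem:restart}
Let $\Psi$ be feasible, let $d=\wadd^{\bar G}(\Psi)$, and let $\varepsilon\in(0,1/2]$ be arbitrary. After truncating $\tau$ at a suitable constant and setting $M_n=0$ for $n>\tau$, there are $\nu$ and an event $B\in\hist_{\nu-1}$ of positive probability, with $B\subset\{\tau\ge\nu\}$, for which the following holds. Renumber the slots so that $\nu$ becomes $1$, count $N_n$ from that slot, and put $\Prob_0=\Prob_\infty(\cdot\mid B)$ and $\Prob_1=\Prob_\nu^{\bar G}(\cdot\mid B)$. Then $\E_1\tau\le d$, and for every stopping time $\rho$ of $\{\hist_n\}_{n\ge0}$,
\begin{equation}\label{eq:restart}
\E_0\Big[N_\rho+\frac{\varepsilon\beta}\alpha\ind\{\tau\le\rho\}\,\Big|\,\hist_0\Big]\le(1+4\varepsilon)\beta\,\E_0[\rho\wedge\tau\mid\hist_0].
\end{equation}
\end{lemma}

\begin{proof}
Replace $\tau$ by $\tau\wedge t$, with $t$ so large that $\E_\infty\tau\ge1/(2\alpha)$ and $\E_\infty N_\tau\le(1+\varepsilon)\beta\E_\infty\tau$. This does not increase the delay. Define
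\[
Y_n=N_n+\frac{\varepsilon\beta}\alpha\ind\{\tau\le n\}-(1+4\varepsilon)\beta(n\wedge\tau).
\]
Then $Y_0=0$, $Y$ is constant from $\tau$ on, and $\E_\infty Y_\tau\le-\varepsilon\beta\E_\infty\tau<0$.

Let $\hat Y$ be the Snell envelope of $Y$ on $\{0,\dots,t\}$ under $\Prob_\infty$, for the filtration $\{\hist_n\}$. The first time $\gamma$ at which $\hat Y=Y$ is an optimal stopping time, so $\E_\infty Y_\gamma\ge0$. Hence $\gamma<\tau$ with positive probability. Choose $\nu$ so that $B=\{\gamma=\nu-1<\tau\}$ has positive probability. On $B$, no later stopping time has a conditional expected reward above $Y_{\nu-1}$. This is \eqref{eq:restart}. The bound $\E_1\tau\le d$ follows from the definition of $\wadd$.
\end{proof}

Apply the lemma with $\varepsilon$ from \eqref{eq:notation}. Let $S_n$ be the log-likelihood ratio of the observations in slots $1,\dots,n$. Then $d\Prob_1/d\Prob_0=e^{S_n}$ on $\hist_n$, and under $\Prob_1$ we can write $S_n=s_{N_n}$.

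The size $M_n$ is $\hist_{(n-\ell)^+}$-measurable. So \eqref{eq:restart} gives
\begin{equation}\label{eq:first}
N_n\le(1+4\varepsilon)\beta n\qquad\text{almost surely, for }n\le\ell.
\end{equation}
The event $\{\tau<\ell\}$ lies in $\hist_0$. By \eqref{eq:restart} and \eqref{eq:range}, its conditional probability is at most $3\alpha\ell/\varepsilon\le3\lambda\varepsilon^2<1$, so it is null. Thus $\sigma=\tau-\ell+1\ge1$ is a bounded stopping time of $\{\hist_n\}$, and
\begin{equation}\label{eq:split}
d\ge\ell-1+I+\E_1[N_\sigma/K],\qquad I:=\E_1\sum_{n=1}^\sigma\Big(1-\frac{M_n}K\Big).
\end{equation}
We bound the unused capacity $I$ first, and then the last term.

\subsection*{Step 1: Three estimates}

For $w\ge0$ let $t(w)=\inf\{n\ge1:S_n>w\}$. If $t(w)\le\ell$, then $N_{t(w)}\ge\pi(w)$. So \eqref{eq:first} gives
\begin{equation}\label{eq:E1}
\E_1[t(w)\wedge\ell]\ge T(w)/(1+4\varepsilon)\ge T(w)-4/b.
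\end{equation}
For an integer $H\ge\ell$, a change of measure and \eqref{eq:restart} give
\begin{equation}\label{eq:E2}
\Prob_1(\sigma\le H,\ \sigma<t(w))\le e^w\Prob_0(\tau\le2H)\le6e^{w-A}bH/\varepsilon.
\end{equation}
Finally, let $\rho=(t(w)\wedge H)+\ell-1$ and $w'>1$. We claim that
\begin{equation}\label{eq:E3}
\E_1N_\rho\le3\beta e^w(H+\ell),\qquad \Prob_1(t(w')\le\rho)\le\frac{3be^w(H+\ell)}{w'-1}.
\end{equation}
Both $M_n$ and the event $\{n\le\rho\}=\{n-\ell<t(w)\wedge H\}$ are $\hist_{(n-\ell)^+}$-measurable. On this event $S_{(n-\ell)^+}\le w$. Hence $\E_1N_\rho\le e^w\E_0N_{H+\ell}$, and \eqref{eq:restart} gives the first bound. For the second, stop at $\rho'=\rho\wedge t(w')$. The nonnegative variable $S_{\rho'}+e^{-S_{\rho'}}-1$ has $\Prob_1$-mean $D\E_1N_{\rho'}$ by Wald's identity. It exceeds $w'-1$ on $\{t(w')\le\rho\}$, so Markov's inequality applies.

\subsection*{Step 2: Unused capacity}

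We prove that
\begin{equation}\label{eq:idle}
I\ge I_0-1-CL/b,\qquad I_0:=\Big(1-\frac\beta K\Big)T(A)+\sum_{i\ge1}T(\log_iy).
\end{equation}

Suppose first that $y<27\varepsilon^{-2}$. The sum in $I_0$ is then at most $CL/b$, by Lemma~\ref{lem:walk}(d). Take $w=A-3L$ and $H=\ell$. The probability in \eqref{eq:E2} is at most $6\varepsilon$. By \eqref{eq:E1} and Lemma~\ref{lem:walk}(a),
\[
\E_1[\sigma\wedge\ell]\ge\E_1[t(w)\wedge\ell]-6\varepsilon\ell\ge T(A)-CL/b.
\]
By \eqref{eq:first}, $I\ge(1-\beta/K)\E_1[\sigma\wedge\ell]-4\varepsilon\ell$. This gives \eqref{eq:idle}.

Now suppose that $y\ge27\varepsilon^{-2}$. For $w_1\ge0$ define increasing levels by
\[
w_{j+1}=e^{w_j+g_j},\qquad e^{g_j}=(j+2)^3\varepsilon^{-2}.
\]
Since $g_j\ge4$ and $g_{j+1}\le g_j+1$,
\[
e^{w_j+2g_j}=w_{j+1}e^{g_j}\ge w_{j+1}+e^{g_j}\ge w_{j+1}+2g_{j+1}.
\]
By induction, $\log_jw_{j+1}\le w_1+2g_1\le w_1+CL$.

Let $r\ge1$ be the largest index with $w_{r+1}\le y$ when $w_1=0$. Maximality gives $\log_{r+1}y\le CL$. Keeping $r$ fixed, increase $w_1$ until $w_{r+1}=y$. Then $\log_ry\le w_1+CL$. Using $T\le\ell$ and Lemma~\ref{lem:walk}(a) and (d),
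\begin{equation}\label{eq:I0}
I_0\le r\ell+T(w_1)+CL/b.
\end{equation}

Put $t_j=t(w_j)\wedge j\ell$. Always $t_{j+1}\ge t_j$. By \eqref{eq:E3} with $H=j\ell$, we have $t_{j+1}\ge t_j+\ell$ except with probability at most
\[
\frac{3\lambda(j+1)e^{w_j}}{w_{j+1}-1}\le\frac{6\varepsilon}{(j+2)^2}.
\]
These probabilities sum to at most $3\varepsilon$. With \eqref{eq:E1}, the time $\rho=t_r+\ell-1\le(r+1)\ell$ therefore satisfies
\[
\E_1\rho\ge r\ell+T(w_1)-1-C/b.
\]

Little capacity is used up to $\rho$. Indeed, $e^{w_r}=\varepsilon^2y/(r+2)^3$ and $\beta y\le K$, so \eqref{eq:E3} gives $\E_1[N_\rho/K]\le\varepsilon\ell\le1/b$. It is also unlikely that $\sigma<\rho$. Apply \eqref{eq:E3} with $w'=y/2$, and \eqref{eq:E2} with $w=y/2$ and $H=(r+1)\ell$. Since $y\le A$,
\[
\Prob_1(\sigma<\rho)\le\frac{3\lambda(r+1)e^{w_r}}{y/2-1}+\frac{6\lambda(r+1)e^{-y/2}}\varepsilon\le\frac{C\varepsilon}{(r+2)^2}.
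\]
The last step uses $e^{-y/2}\le8/y^2$ and $y\ge(r+2)^3\varepsilon^{-2}$. The summands of $I$ are nonnegative, so
\[
I\ge\E_1\rho-(r+1)\ell\,\Prob_1(\sigma<\rho)-\E_1[N_\rho/K]\ge r\ell+T(w_1)-1-C/b.
\]
With \eqref{eq:I0}, this proves \eqref{eq:idle}. If $K=\infty$, the theorem now follows from \eqref{eq:split}.

\subsection*{Step 3: Total information}

Let $K<\infty$. Put $\underline S_n=\min_{0\le i\le n}S_i$, and for $h>0$ let $\zeta_h=\inf\{n:S_n<-h\}$. By \eqref{eq:restart} with $\rho=\zeta_h+\ell-1$,
\[
\Prob_0(\sigma<\zeta_h)\le\frac{3\alpha}\varepsilon\big(\ell+\E_0[\sigma\wedge\zeta_h]\big).
\]
Integrate against $e^{-h}dh$, using $\int_0^\infty e^{-h}\ind\{\zeta_h>n\}\,dh=e^{\underline S_n}$, and change the measure to $\Prob_1$. This gives
\begin{equation}\label{eq:cusum}
\E_1e^{\underline S_\sigma-S_\sigma}\le\frac{3\alpha}\varepsilon\Big(\ell+\E_1\sum_{n=1}^\sigma e^{\underline S_{n-1}-S_{n-1}}\Big).
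\end{equation}
Each summand is at most $\min\{1,e^{-S_{n-1}/2}\}$, and hence at most
\[
(1-M_n/K)+(M_n/K)e^{-S_{n-1}/2}.
\]
Summing the expected decrements of the $\Prob_1$-supermartingale $e^{-S_n/2}$ gives
\[
\E_1\sum_{n=1}^\sigma e^{-S_{n-1}/2}(1-e^{-M_nD/\kappa})\le1.
\]
By concavity, $1-e^{-M_nD/\kappa}\ge(M_n/K)(1-e^{-KD/\kappa})$. Also $(1-e^{-x})^{-1}\le1+1/x$. So the expected sum in \eqref{eq:cusum} is at most $I+1+\kappa/(KD)$, and
\[
\E_1e^{\underline S_\sigma-S_\sigma}\le3\varepsilon^{-1}e^{-A}(2\lambda+\kappa+bI).
\]

The maximal inequality for $e^{-S_n}$ gives $\Prob_1(\underline S_\sigma<-h)\le e^{-h}$, so $\E_1\underline S_\sigma\ge-1$. By Wald's identity and Jensen's inequality,
\[
D\E_1N_\sigma=\E_1S_\sigma\ge A-CL-\log(1+bI).
\]
Let $\chi(x)=x-\log(1+bx)/(KD)$. Substituting in \eqref{eq:split},
\[
d\ge\ell-1+\frac A{KD}+\chi(I)-\frac{CL}b.
\]
Since $0\le\chi'\le1$ on $[0,\infty)$, \eqref{eq:idle} gives $\chi(I)\ge\chi(I_0)-1-CL/b$. By Lemma~\ref{lem:walk}(d), $bI_0\le\lambda+C(1+\log y)$, so $\log(1+bI_0)\le CLy$. As $KD\ge by$, we get $\chi(I_0)\ge I_0-CL/b$. Hence $d\ge\Phi-2-CL/b$. \qed

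\section{Proof of Theorem~\ref{thm:far}}\label{app:far}

For $1/2\le a\le1$ let $h_a(w)=e^{aw}-aw-1$. Then $0\le h_a(w^+)\le h_a(w)$ for all real $w$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\E^Fe^{aZ}\le e^{-2(1-a)D/\kappa}.
\end{equation}
Since $-\E^FZ\le\kappa D$, it follows that
\begin{equation}\label{eq:drift}
\E_\infty[h_a(W_n)\mid\hist_{n-1}]-h_a(W_{n-1})\le\kappa DM_n-e^{aW_{n-1}}\big(1-e^{-2(1-a)M_nD/\kappa}\big).
\end{equation}

Let $\rho=\tau\wedge t$. For $n\le\tau$ we have $W_{n-\ell}<A'$, so $N_\rho$ is bounded. Because $u\ge\beta/2$, any $q=\lceil2/\beta\rceil$ consecutive slots contain a nonempty batch. Every nonempty batch has at least $m_0=\max\{1,\lfloor\beta/2\rfloor\}$ observations. Put
\[
p=1-e^{-2\varepsilon m_0D/\kappa},\qquad U=\sum_{n\le\rho:\,M_n\ge1}e^{\theta W_{n-1}}.
\]
Summing \eqref{eq:drift} with $a=\theta$ gives
\begin{equation}\label{eq:U}
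\E_\infty h_\theta(W_\rho)+p\,\E_\infty U\le\kappa D\,\E_\infty N_\rho.
\end{equation}

The statistic does not move in empty slots. Assign each slot $n\le\rho$ to the first nonempty slot in $[n,\rho]$, if there is one. Each nonempty slot receives at most $q$ slots. Fewer than $q$ slots remain, and in them $W_{n-1}=W_\rho$. Since $e^{\theta w}-1\le2h_\theta(w)+1$,
\[
\sum_{n\le\rho}(e^{\theta W_{n-\ell}}-1)\le\sum_{n\le\rho}(e^{\theta W_{n-1}}-1)\le qU+2qh_\theta(W_\rho)+\rho.
\]
Combining this with $N_\rho\le Q_\rho$ and \eqref{eq:U},
\[
\E_\infty N_\rho\le(1-\varepsilon+\eta)\beta\,\E_\infty\rho+2\eta\kappa\,\frac{\beta qD}p\,\E_\infty N_\rho.
\]
Now $\beta q\le2+\beta\le6m_0$, $1/p\le1+\kappa/(2\varepsilon m_0D)$ and $b\le1/\varepsilon$. Hence
\[
\beta qD/p\le2\kappa+b+3\kappa/\varepsilon\le5\kappa/\varepsilon.
\]
With $\eta=\varepsilon^2/(20\kappa^2)\le\varepsilon/2$, we obtain $(1-\varepsilon/2)\E_\infty N_\rho\le(1-\varepsilon/2)\beta\E_\infty\rho$. This is the sampling bound.

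For the false alarm bound we may assume $\E_\infty\tau<\infty$. Let $\sigma=\tau-\ell+1$. Summing \eqref{eq:drift} with $a=1$ gives
\[
\E_\infty h_1(W_{\sigma\wedge t})\le\kappa D\,\E_\infty N_{\tau\wedge t}\le\kappa b\,\E_\infty\tau.
\]
By Fatou's lemma and $A'\ge\log4$, we get $\kappa b\,\E_\infty\tau\ge h_1(A')\ge e^{A'}/4=\kappa b/\alpha$. \qed

\section{Proof of Theorem~\ref{thm:delay}}\label{app:delay}

Fix $G$, the change time and the pre-change history. Renumber the slots so that the change occurs in slot $1$, and let $N_n$ count post-change observations. Let the sampling rule continue after the alarm. Since $\bar G$ is least favorable, we can couple the successive post-change values of $Z$ so that they dominate the steps of the walk $s$. As $W_0\ge0$, we then have $W_n\ge s_{N_n}$.

Define $\hat t(w)=\min\{n\ge1:N_n\ge J(w)\}$. Then $W_n\ge w$ for all $n\ge\hat t(w)$. In particular, the delay is at most $\hat t(A')+\ell-1$.

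Write $\beta_0=\theta\beta$. For all $w,w'\ge0$, we claim that
\begin{align}
\hat t(w)&\le1+J(w)/\beta_0,\label{eq:base}\\
\hat t(w')&\le\hat t(w)+\min\Big\{\ell,\frac{J(w')}{\beta_0}\Big\}+\frac{(J(w')-\beta_0\ell)^+}{u(w)}.\label{eq:step}
\end{align}
Indeed, $N_n\ge\lfloor Q_n-Q_0\rfloor$ and $u\ge\beta_0$, which gives \eqref{eq:base}. If $J(w')\le\beta_0\ell$, then \eqref{eq:step} follows from \eqref{eq:base}. Otherwise, the first $\hat t(w)+\ell-1$ slots add at least $\beta_0\ell$ to $Q$, and each later slot adds at least $u(w)$. So $\lceil(J(w')-\beta_0\ell)/u(w)\rceil$ later slots suffice.

\subsection*{Step 1: Raising the rate}

For $v\ge1$ let $\omega(v)=\theta^{-1}\log(1+v/\eta)$. Then
\[
u(\omega(v))\ge\min\{K,\beta v\},\qquad \omega(v)\le\theta^{-1}\log v+CL.
\]
Fix an integer $1\le r\le2+\log y$, and put $v_j=j^2\exp(\log_{r+1-j}y)$ for $1\le j\le r$. Since $v_r\ge y$, \eqref{eq:base} and $r-1$ applications of \eqref{eq:step} give
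\begin{equation}\label{eq:chain}
\hat t(\omega(y))\le1+\frac{J(\omega(v_1))}{\beta_0}+(r-1)\ell+\Xi_r,\qquad
\Xi_r=\sum_{j=1}^{r-1}\frac{J(\omega(v_{j+1}))}{\min\{K,\beta v_j\}}.
\end{equation}
By Lemma~\ref{lem:walk}(e),
\[
D\,\E J(\omega(v_{j+1}))\le CL\big(1+\log(j+1)+\log_{r-j}y\big).
\]
For $j<r$ we have $\log_{r-j}y\le\min\{v_j/j^2,\log y\}$. Also $v_j\ge j^2$ and $K\ge\beta y$. Therefore
\[
\E\Xi_r\le\frac{CL}b\Big(\sum_{j\ge1}\frac{2+\log(j+1)}{j^2}+\frac{r(1+\log r+\log y)}y\Big)\le\frac{CL}b.
\]

Let $R$ be the number of $i\ge1$ with $\log_iy>2/\varepsilon$, and let $a=\log_{R+1}y$. Then $R\le\log y$ and $a\le2/\varepsilon$. For $r=R+1$ we have $\omega(v_1)\le a+CL$. For $r=R+2$ we have $\omega(v_1)\le CL$. On each sample path, take the smaller of these two versions of \eqref{eq:chain}:
\[
\hat t(\omega(y))\le1+R\ell+\min\Big\{\ell,\frac{J(a+CL)}{\beta_0}\Big\}+\frac{J(CL)}{\beta_0}+\Xi_{R+1}+\Xi_{R+2}.
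\]
By Lemma~\ref{lem:walk}(a) and (e), the mean of the right side is at most $1+R\ell+T(a)+CL/b$.

For $1\le i\le R$ we have $\log_iy\ge2^{R-i}\cdot2\lambda$, because $e^x\ge2x$. Lemma~\ref{lem:walk}(b) then gives $\ell-T(\log_iy)\le4^{i-R}\kappa/b$. Summing over $i$,
\begin{equation}\label{eq:ramp}
\E\hat t(\omega(y))\le1+\sum_{i\ge1}T(\log_iy)+CL/b.
\end{equation}

\subsection*{Step 2: Reaching the threshold}

Let $J=J(A')$ and $\Gamma=\min\{\ell,J/\beta_0\}$, so that $(J-\beta_0\ell)^+=J-\beta_0\Gamma$. We have $1/u(\omega(y))\le1/(\beta y)\le1/K+1/(\beta A)$. So \eqref{eq:step} gives
\[
\hat t(A')\le\hat t(\omega(y))+\Big(1-\frac{\beta_0}K\Big)\Gamma+\frac JK+\frac J{\beta A}.
\]
By Lemma~\ref{lem:walk}(a) and (e), $\E\Gamma\le T(A)+C/b$ and $\E J\le(A+C)/D$. Replacing $\beta_0$ by $\beta$ in the coefficient of $\Gamma$ costs at most $\varepsilon\ell$. With \eqref{eq:ramp}, we obtain
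\[
\ell-1+\E\hat t(A')\le\Phi+CL/b.
\]
This bound does not depend on $G$, the change time or the history. \qed

\section{Proof of Theorem~\ref{thm:sizes}}\label{app:sizes}

Put $a=\log_m(1/\alpha)$. In this appendix $\varepsilon\in(0,1/2)$ is a fixed number, $\theta=1-\varepsilon$, and implied constants may depend on everything except $\alpha$ and the policy.

\subsection*{Upper bound}

Take $n_1=\lceil\sqrt{a\beta/D}\rceil$, and $n_i=\lceil\log_{m+1-i}(1/\alpha)\rceil$ for $2\le i\le m$. Take $w_1=0$, $w_i=\theta^{-1}\log n_i$ for $2\le i\le m$, and $w_{m+1}=\log(1/\alpha)$. Both sequences increase when $\alpha$ is small.

The policy runs in cycles. Each cycle has $q=\lceil(1+\varepsilon)n_1/\beta\rceil$ empty slots, followed by a test. The test starts from $W=0$ and adds log-likelihood ratios to $W$. It draws $n_i$ observations per slot while $w_i\le W<w_{i+1}$. It ends the cycle if $W<0$ and raises the alarm if $W\ge w_{m+1}$.

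With no change, each test raises an alarm with probability at most $\alpha$, so $\far\le\alpha$. The batch size lies between $n_1$ and $n_1e^{\theta W}$. By \eqref{eq:holder}, the mean number of observations in a test is therefore at most
\[
n_1\sum_{j\ge0}e^{-2\varepsilon jn_1D/\kappa}\le(1+\varepsilon)n_1\le\beta q
\]
for small $\alpha$. Each test is preceded by $q$ empty slots, so $\pdc\le\beta$.

After the change, use the coupling of Appendix~\ref{app:delay}. By \eqref{eq:ville}, a fresh test ends without an alarm with probability at most $e^{-n_1D/\kappa}=o(1)$. From any history, the mean number of empty slots is thus at most $(1+o(1))q$. Resets only increase $W$, so $W\ge s_N$ whenever a batch is ordered, where $N$ counts post-change observations. Hence size $n_i$ is used at most $1+J(w_{i+1})/n_i$ times. For $i\ge2$ this has mean $O(1)$, since $w_{i+1}=O(n_i)$. Also $w_2\le(a+1)/\theta$. The worst-case delay is therefore at most
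\[
\big(1+\varepsilon+\theta^{-1}+o(1)\big)\sqrt{a/b}.
\]

\subsection*{Lower bound}

Let a feasible policy use sizes among $n_1<\dots<n_m$, and apply Lemma~\ref{lem:restart}. We may assume $d\le3\sqrt{a/b}$.

Let $\rho_0$ be the first slot with a nonempty batch or an alarm. It is $\hist_0$-measurable, so \eqref{eq:restart} gives $(1+4\varepsilon)\beta\rho_0\ge\min\{n_1,\varepsilon\beta/\alpha\}$. Since $\E_1\rho_0\le d$, this minimum equals $n_1$ for small $\alpha$.

Put $x_i=\min\{n_i,1/\alpha\}$ for $i\le m$, and $x_{m+1}=1/\alpha$. Let $H=\lceil a\rceil$. For $1\le i\le m$ define the stopping time
\[
\rho_i=\tau\wedge\inf\{n\ge0:M_{n+1}>n_i\}.
\]
By \eqref{eq:restart} and Markov's inequality, $\Prob_0(\rho_i<H)=O(H/x_{i+1})$. On the other hand, $\Prob_1(\rho_i<H)\ge1-d/H\to1$. Wald's identity and the data processing inequality for this event give
\begin{equation}\label{eq:sizes}
Dn_id\ge D\E_1N_{\rho_i}\ge(1-o(1))\log x_{i+1}-O(\log a).
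\end{equation}
Start from $x_{m+1}=1/\alpha$ and take logarithms in \eqref{eq:sizes} for $i=m,\dots,2$. Since $d=O(\sqrt a)$, downward induction gives
\[
\log x_{i+1}\ge(1-o(1))\log_{m+1-i}(1/\alpha),\qquad 1\le i\le m.
\]
With $i=1$, \eqref{eq:sizes} now yields $D\E_1N_{\rho_1}\ge(1-o(1))a$.

All nonempty batches up to $\rho_1$ have size $n_1$, so $\tau\ge\rho_0-1+N_{\rho_1}/n_1$. Therefore
\[
d\ge\frac{n_1}{(1+4\varepsilon)\beta}-1+\frac{(1-o(1))a}{n_1D}\ge(2-o(1))\sqrt{\frac a{(1+4\varepsilon)b}}.
\]
Letting $\varepsilon\to0$ in both bounds completes the proof. \qed

\end{document}
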